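# The Cost of Relative Degree for Gradient-Driven High-Order Tuners in Adaptive Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are obtained for noise amplification in the adaptive observer with a high-order tuner, for minimum-phase master systems of relative degree $r\ge3$. The tuner may be nonlinear and of any finite order. It must have integral action, be driven only by the gradient signal and the regressor norm, and be locally stable with all masters whose regressors obey a given bound. At a fixed adaptation rate, its small-signal noise gain at a constant regressor is at least $(r-1)!\,C^{-r}$. For two or more identically tuned parameters, the least gain is found up to a factor $1+O(1/r)$. In that case the least normalization gain of the standard tuner, over filters of a given scale, is also found exactly for every $r$.

## I. Introduction

An adaptive observer can recover a message placed in the parameters of a master system. The simplest designs need a passifiable master, and hence relative degree at most one. Nikiforov, Fradkov and Andrievsky [1] removed this restriction in two ways, by an augmented error and by a high-order tuner. They suggested that a high relative degree $r$ may benefit security. Their first scheme was made robust to noise, while the second was analyzed without noise.

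This paper shows how far the second scheme can be improved by changing its filter, its normalization, or the whole tuner. We consider tuners with integral action whose only inputs are the gradient signal and the regressor norm. We require local stability with every master that has a given minimum-phase linear part and a regressor within a given bound.

Let $q=r-1\ge2$, let $-\lambda$ be the pole of the error model, and let $\beta$ be the adaptation rate. Let $M$ be the small-signal gain, at a constant regressor, from channel noise to the highest derivative used by the observer. We prove that
$$M\ge q!\,(4/\beta+1/\lambda)^{-r}.$$
If at least two parameters are tuned, all by identical channels, then
$$\inf M=\bigl(2+O(1/r)\bigr)\,\lambda\,(q\beta/\pi)^q .$$

High-order tuners were introduced by Morse [2] and developed in [3], [4]. Tuners with a first-order filter have since been studied as momentum methods [5], [6]. These works give sufficient conditions for stability. Instability of gradient adaptation under oscillating signals is studied in [7], [8]. Unlike these results, ours bound a whole class of tuners as a function of $r$. We know of no earlier bound of this kind.

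Several tools are borrowed. Sinusoidal regressors were used to obtain time-invariant adaptive loops by Glover [9]. Theorem 2 uses an integral inequality of Bode type [10]. Theorem 4 uses Darlington's ladder expansion [11], and its extremal filter corresponds to Cohn's equal-element ladder [12].

Section II states the problem. Section III proves the lower bounds, and Section IV constructs the tuners that show sharpness. Section V compares the two schemes of [1] on an example.

## II. Problem Statement

The master system and the received signal are
$$\dot x=Ax+\varphi_0(y)+b\varphi(y)^T\theta,\qquad y=c^Tx,\qquad y_r=y+\xi, \tag{1}$$
with $x\in\mathbb R^n$ and $\theta\in\mathbb R^m$. A master is *admissible* if $\varphi_0,\varphi$ are smooth and $x(t)$ is bounded on $t\ge0$ for all $x(0)$ and $\theta$. The linear part is fixed, and $p=d/dt$.

**Assumption 1:** The triple $(A,b,c)$ is minimal, $F=A-kc^T$ is Hurwitz, and $H(p)=c^T(pI-F)^{-1}b$ is minimum phase with relative degree $r\ge3$.

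Put $q=r-1$ and $W(p)=(p+\lambda)H(p)$, where $\lambda>0$. Without noise, the observer of [1] is
$$\dot{\hat x}=A\hat x+\varphi_0(y)+b\nu+k(y-c^T\hat x),\qquad \nu=W(p)^{-1}[\varpi^T\hat\theta], \tag{2}$$
where $\varpi=W(p)[\varphi(y)]$ is the *regressor*. The error $e=y-c^T\hat x$ obeys
$$\dot e=-\lambda e-\varpi^T(\hat\theta-\theta), \tag{3}$$
up to an exponentially decaying term caused by initial conditions. For the lower bounds we demand stability only when this term is zero. The designs of Section IV tolerate it.

The tuner of [1], with an adaptation gain $\gamma>0$ inserted, is
$$\dot\psi=\gamma\varpi e,\qquad \dot\eta_i=(1+\mu|\varpi|^2)(\Gamma\eta_i+h\psi_i),\qquad \hat\theta_i=l^T\eta_i . \tag{4}$$
Here $\mu>0$, and $(l,\Gamma,h)$ is a minimal realization of $K(s)=\alpha(0)/\alpha(s)$, with $\alpha$ monic and Hurwitz of degree $q-1$.

More generally, a *gradient-driven tuner* is any finite-dimensional system
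$$\dot\eta=f(\eta,\varpi e,|\varpi|),\qquad \hat\theta=g(\eta). \tag{5}$$

**Assumption 2:** The maps $f,g$ are $C^1$. There is a point $\eta_*$ with $f(\eta_*,0,\cdot)\equiv0$ and $g(\eta_*)=\theta$.

This is needed for only one value of $\theta$, which we now fix. Fix also a level $a>0$ and a unit vector $u\in\mathbb R^m$. Let $\mathcal A,\mathcal B$ be the derivatives of $f$ in its first two arguments at $(\eta_*,0,a)$. Put
$$\mathcal C=g'(\eta_*),\qquad G(s)=u^T\mathcal C(sI-\mathcal A)^{-1}\mathcal Bu .$$

**Assumption 3 (integral action):** The limit $\Pi=\lim_{t\to\infty}\exp(\mathcal At)$ exists, and $\gamma:=u^T\mathcal C\Pi\mathcal Bu>0$.

Thus $G(s)-\gamma/s$ is stable and strictly proper. We call $\beta=\gamma a^2/\lambda$ the *adaptation rate*. The tuner is *isotropic* if $\mathcal C(sI-\mathcal A)^{-1}\mathcal B=G(s)I$, as happens when all parameters have separate, identical channels. The tuner (4) satisfies Assumptions 2 and 3 and is isotropic, with
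$$G(s)=\frac{\gamma}{s}\,K\Bigl(\frac{s}{1+\mu a^2}\Bigr). \tag{6}$$

*Definition:* The tuner is *stable at level $a$* if the solution $e=0$, $\eta=\eta_*$ of (3), (5) is Lyapunov stable for every periodic regressor with $\max|\varpi|\le a$ that is generated by an admissible master with parameter $\theta$.

To measure noise amplification, take the admissible master with $\varphi_0(y)=-ky$ and $\varphi\equiv au/W(0)$, so that $\varpi\equiv au$. When $y_r$ replaces $y$, the noise cancels in the first equation of (2). It enters only through the tuner input $\varpi(e+\xi)$. In the linearized loop, the transfer function $T$ from $\xi$ to $z=\varpi^T(\hat\theta-\theta)$ is given by
$$\frac1{T(s)}=\frac1{a^2G(s)}+\frac1{s+\lambda}. \tag{7}$$
The feedback $\nu$ contains the $q$-th derivative of $z$. We therefore define the *noise gain*
$$M=\sup_{\omega>0}\omega^q|T(i\omega)|.$$
The gain from $\xi$ to $\nu$ itself is at least $M/\sup_\omega|\omega^qW(i\omega)|$.

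The problem is to find how small $M$ can be for a stable tuner, given $r$, $\lambda$ and $\beta$. Assumptions 1–3 hold throughout.

## III. Lower Bounds: Gradient-Driven Tuners of Any Order

The regressor of (1) is not a free signal, because it is produced by the scalar output of an autonomous system. We first show that such regressors are nevertheless rich enough to test the tuner.

**Lemma 1.** *Let the tuner be stable at level $a$. Let $w$ be periodic and piecewise continuous, with $|w(t)|\in\{0,a\}$. Then all Floquet multipliers of*
$$\dot e=-\lambda e-w^T\mathcal C\zeta,\qquad \dot\zeta=\mathcal A\zeta+\mathcal Bwe \tag{8}$$
*have modulus at most one.*

*Proof.* Suppose that a multiplier has modulus greater than one, and let $L$ be the period. We modify $w$ while keeping such a multiplier.

*Step 1: smoothing.* Where $w=0$, replace it by a rapid, equally spaced alternation of $au$ and $-au$. The coefficients of (8) are affine in $w$, so they converge weakly and boundedly as the alternation becomes faster. The monodromy matrices then converge, by the Arzelà–Ascoli theorem applied to the integral equation. Hence we may assume $|w|\equiv a$.

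Now (8) is the linearization of (3), (5) for $\varpi=w$. For a general $\varpi$, the coefficients of that linearization are continuous functions of $\varpi(t)$. Its monodromy matrix is therefore continuous under bounded almost-everywhere convergence of $\varpi$. Take a Fejér mean of $w$ and shrink it slightly. This gives a trigonometric polynomial $w_1$, with $\max|w_1|<a$, for which the linearization still has a multiplier of modulus greater than one.

Since $W$ has no imaginary zeros, $w_1$ is the periodic response of $W$ to a trigonometric polynomial $\varphi^*(t)$.

*Step 2: choice of $y$ and $\varphi$.* Choose a positive trigonometric polynomial $v(\chi)$ with $\int_0^{2\pi}d\chi/v=L$, such that $L_1=\int_0^\pi d\chi/v$ is as close to $L$ as desired. Let
$$\dot\chi=v(\chi),\qquad \chi(0)=0,\qquad y=\cos\chi .$$
Then $y$ has period $L$ and decreases from $1$ to $-1$ on $[0,L_1]$. So there is a continuous $\Phi$ on $[-1,1]$ with $\Phi(y(t))=\varphi^*(t)$ on $[0,L_1]$, and $|\Phi|\le\max|\varphi^*|$.

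Let $\varphi$ be a bounded smooth function that is uniformly close to $\Phi$ on $[-1,1]$. Then $\varphi(y(t))$ is arbitrarily close to $\varphi^*(t)$ in $L^1(0,L)$. As $W$ is stable and strictly proper, the periodic response $\varpi=W(p)[\varphi(y)]$ is uniformly close to $w_1$. Thus $\max|\varpi|\le a$, and a multiplier of modulus greater than one remains.

*Step 3: choice of $\varphi_0$.* Let $D(p)=\det(pI-F)$. All time derivatives of $y$ are trigonometric polynomials in $\chi$. Hence
$$\dot y=X_1(y)+Y_1(y)\sin\chi,\qquad D(p)y=X_2(y)+Y_2(y)\sin\chi$$
for some polynomials $X_j,Y_j$. Here $Y_1(\cos\chi)=-(v(\chi)+v(-\chi))/2<0$. Eliminating $\sin\chi$ gives
$$D(p)y=f_0(y)+p[f_1(y)],\qquad f_0=X_2-X_1Y_2/Y_1,\qquad f_1'=Y_2/Y_1 .$$
Extend $f_0,f_1$ from $[-1,1]$ to bounded smooth functions. By observability there are vectors $b_0,b_1$ with $c^T(pI-F)^{-1}b_j=p^j/D(p)$. Put
$$\varphi_0(y)=-ky+b_0f_0(y)+b_1f_1(y)-b\varphi(y)^T\theta,$$
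where $\theta$ is the fixed value. For every value of the parameter, the right-hand side of (1) is $Fx$ plus a bounded term. So the master is admissible.

Let $x(t)$ be the periodic solution of $\dot x=Fx+b_0f_0(y(t))+b_1f_1(y(t))$. The periodic function $c^Tx-y$ is annihilated by the Hurwitz polynomial $D(p)$, so it vanishes. Thus $x(t)$ solves (1) and generates $\varpi$. Lyapunov's theorem on instability in the first approximation now contradicts stability at level $a$. ∎

A tuner with small $M$ reacts late. A pulse of the regressor can then make it overcorrect, which leads to the first bound.

**Theorem 1.** *For any $m\ge1$, every tuner (5) that is stable at level $a$ satisfies*
$$M\ge (r-1)!\,\Bigl(\frac4\beta+\frac1\lambda\Bigr)^{-r}.$$

*Proof.* Assume $M<\infty$. Lemma 1 with $w\equiv au$ shows that $T$ has no poles in $\operatorname{Re}s>0$. Thus $s^qT(s)$ is stable and proper, and defines a causal operator of $L^2$ gain $M$.

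Put $t_*=4/\beta+1/\lambda$. Let $w=au$ on $[0,t_*]$ and $w=0$ on the rest of a period $L$. As $L\to\infty$, the monodromy matrix of (8) tends to the linear map
$$(e(0),\zeta(0))\mapsto(0,\Pi\zeta(t_*)).$$
By Lemma 1, this map has spectral radius at most one.

Take $e(0)=0$ and $\zeta(0)=\zeta_0:=\Pi\mathcal Bu\ne0$. Since $\Pi\mathcal A=\mathcal A\Pi=0$ and $\Pi^2=\Pi$, we have $\frac{d}{dt}\Pi\zeta=ae\,\zeta_0$ during the pulse. Hence $(0,\zeta_0)$ is an eigenvector of the limiting map, with eigenvalue $1+a\int_0^{t_*}e\,dt$. It follows that
$$-a\int_0^{t_*}e\,dt\le2. \tag{9}$$

During the pulse, $e$ is the inverse Laplace transform of
$$-\frac{\gamma a}{s(s+\lambda+a^2G)}=-\frac{\gamma a}{s(s+\lambda)}\Bigl(1-\frac{T}{s+\lambda}\Bigr).$$
Let $R(t)=(\lambda t-1+\exp(-\lambda t))/\lambda^2$, whose transform is $1/(s^2(s+\lambda))$. Let $R_1$ be the zero-state response of $T(s)/(s+\lambda)$ to $R$. Then (9) reads
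$$\gamma a^2\bigl(R(t_*)-R_1(t_*)\bigr)\le2 .$$
The choice of $t_*$ gives $\gamma a^2R(t_*)\ge4$. Therefore $R_1(t_*)\ge R(t_*)/2$.

On the other hand, $T/(s+\lambda)$ is the product of $s^qT$ and $1/(s^q(s+\lambda))$. The impulse response of the second factor lies between $0$ and $t^q/q!$. Causality, the Cauchy–Schwarz inequality and monotonicity of $R$ give
$$|R_1(t_*)|\le\frac{t_*^{\,q+1/2}}{q!\sqrt{2q+1}}\,M\,\|R\|_{L^2(0,t_*)}\le\frac{Mt_*^{\,r}}{2\,q!}\,R(t_*).$$
Hence $Mt_*^{\,r}\ge q!$. ∎

For isotropic tuners, rotating regressors give more precise information.

**Lemma 2.** *Let $m\ge2$, and let an isotropic tuner be stable at level $a$. Then*
$$a^2\operatorname{Re}G(s)\ge-\lambda\qquad(\operatorname{Re}s\ge0,\ s\ne0). \tag{10}$$

*Proof.* Let $s=\sigma+i\omega$ with $\sigma>0$, and let $d=(1,-i,0,\dots,0)^T$. Put
$$w=a\operatorname{Re}[d\exp(i\omega t)],\qquad e=\exp(\sigma t),\qquad \zeta=a\operatorname{Re}[(sI-\mathcal A)^{-1}\mathcal Bd\exp(st)].$$
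Then $|w|\equiv a$, and the second equation of (8) holds. Since $d^Td=0$ and $|d|^2=2$, we have $w^T\mathcal C\zeta=a^2\operatorname{Re}G(s)\,e$. So the first equation also holds if $\sigma+\lambda+a^2\operatorname{Re}G(s)$ vanishes.

By Lemma 1, this expression has no zeros in $\operatorname{Re}s>0$. It is positive for large real $s$, hence throughout that half-plane. Letting $\sigma\to0$ proves (10) on the imaginary axis. The minimum principle for $\operatorname{Re}(G-\gamma/s)$, together with $\operatorname{Re}(\gamma/s)\ge0$, proves the rest. ∎

**Theorem 2.** *Let $m\ge2$. Every isotropic tuner (5) that is stable at level $a$ satisfies*
$$M\ge\lambda\Bigl(1+\frac{\ln2}{r}\Bigr)^{q}\Bigl(\frac{q\beta}{\pi}\Bigr)^{q}. \tag{11}$$

*Proof.* Assume $M<\infty$, and put $S=a^2G/(2\lambda+a^2G)$. By (10), $S$ is analytic and $|S|\le1$ in $\operatorname{Re}s\ge0$. Near zero, $S(s)=1-2s/\beta+O(s^2)$.

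The Poisson inequality for the subharmonic function $\ln|S|$ gives, for $\sigma>0$,
$$\frac{\ln|1/S(\sigma)|}{\sigma}\ge\frac2\pi\int_0^\infty\frac{\ln|1/S(i\omega)|}{\sigma^2+\omega^2}\,d\omega .$$
The integrand is nonnegative. Monotone convergence as $\sigma\to0$ yields
$$\int_0^\infty\frac{\ln|1/S(i\omega)|}{\omega^2}\,d\omega\le\frac\pi\beta . \tag{12}$$

By (7),
$$\frac1S=\frac{2\lambda}{T}+\frac{s-\lambda}{s+\lambda},$$
and the last fraction has modulus one on the imaginary axis. Put $\omega_0=(M/\lambda)^{1/q}$. Then $|1/S(i\omega)|\ge2(\omega/\omega_0)^q-1$. Keeping only $\omega\ge\omega_0$ in (12) and integrating by parts, we obtain
$$\frac{\pi\omega_0}{\beta}\ge\int_1^\infty\frac{\ln(2x^q-1)}{x^2}\,dx=\int_1^\infty\frac{q\,x^{-2}}{1-x^{-q}/2}\,dx=\sum_{j\ge0}\frac{q\,2^{-j}}{jq+1}.$$
For $j\ge1$ we have $jq+1\le jr$. So the sum is at least $q(1+\ln2/r)$, which proves (11). ∎

*Remark.* The bound can also be read as a speed limit. If $M\le\lambda\Omega^q$ is required for some $\Omega>0$, then $\beta<\pi\Omega/(r-1)$.

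## IV. Design of Extremal Tuners: Sharpness of the Bounds

We return to the standard tuner (4). Its stability is governed by the number
$$\kappa(\alpha)=\sup_{\omega\ne0}\operatorname{Re}Q(i\omega),\qquad Q(s)=\frac{1-K(s)}{s}.$$
The function $Q$ is stable and strictly proper, and $\kappa(\alpha)\ge Q(0)=\alpha'(0)/\alpha(0)>0$. Note that $\operatorname{Re}Q(i\omega)=-\operatorname{Re}[K(i\omega)/(i\omega)]$.

**Lemma 3.** *The tuner (4) has the following properties:*

*i) If $\lambda\mu\ge\gamma\kappa(\alpha)$, it is stable at every level. Moreover, for every bounded continuous $\varpi$, all solutions of (3), (4) are bounded and $e(t)\to0$, even if an exponentially decaying term is added to (3).*

*ii) If $m\ge2$ and it is stable at every level, then $\lambda\mu\ge\gamma\kappa(\alpha)$.*

*Proof.* Write $\kappa=\kappa(\alpha)$ and $N=1+\mu|\varpi|^2$. Introduce the time $\tau=\int_0^tN\,dt$, and put $v=d\psi/d\tau=\gamma\varpi e/N$. In this time the filters are time invariant. Thus $\psi-\hat\theta$ equals the zero-state response $Q[v]$ plus a term that decays exponentially in $\tau\ge t$.

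For $V=e^2/2+|\psi-\theta|^2/(2\gamma)$ we get
$$\dot V=-\lambda e^2+e\varpi^TQ[v]+e\delta,$$
where $\delta$ collects the decaying terms. Parseval's identity, applied to the truncation of $v$, gives
$$\int_0^te\varpi^TQ[v]\,dt=\frac1\gamma\int_0^\tau v^TQ[v]\,d\tau\le\frac\kappa\gamma\int_0^\tau|v|^2d\tau=\int_0^t\frac{\gamma\kappa|\varpi|^2}{N}\,e^2dt .$$
The last weight is at most $\lambda(1-1/N)$. With norms taken in $L^2(0,t)$, it follows that
$$V(t)+\frac{\lambda}{\sup N}\|e\|^2\le V(0)+\|\delta\|\,\|e\|.$$
Hence $e\in L^2$ and $V$ is bounded. Then $\eta_i$ and $\dot e$ are bounded, and $e\to0$. A linear system with only bounded solutions is Lyapunov stable. This proves (i).

By (6) and (10), stability at level $a$ implies $\gamma\kappa a^2\le\lambda(1+\mu a^2)$. Letting $a\to\infty$ proves (ii). ∎

Filters can be built from polynomials by means of the identity
$$\operatorname{Re}\frac1{P-1}=-\frac12+\frac{|P|^2-1}{2|P-1|^2}. \tag{13}$$
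Let $P$ be a real Hurwitz polynomial of degree $q$, with $P(0)=1$ and $|P(i\omega)|>1$ for $\omega\ne0$. Then $P'(0)>0$. The maximum principle for $1/P$ gives $|P|>1$ for $\operatorname{Re}s\ge0$, $s\ne0$. So $(P-1)/s$ is Hurwitz of degree $q-1$, and its monic multiple $\alpha$ is allowed in (4). By (13), this filter satisfies
$$K(s)=\frac{P'(0)\,s}{P(s)-1},\qquad \kappa(\alpha)\le\frac{P'(0)}2 . \tag{14}$$

Let $B_j$ be the Butterworth polynomial, that is, the Hurwitz polynomial with $B_j(0)=1$ and $|B_j(i\omega)|^2=1+\omega^{2j}$. Summing over its roots gives $B_j'(0)=\csc(\pi/2j)$. With $j=\lfloor q/2\rfloor$ and $j'=\lceil q/2\rceil$, put
$$P_0=B_jB_{j'},\qquad \kappa_q=\frac{P_0'(0)}2=\frac12\Bigl(\csc\frac{\pi}{2j}+\csc\frac{\pi}{2j'}\Bigr).$$
The Cauchy–Schwarz inequality gives $|P_0(i\omega)|\ge1+|\omega|^q$.

**Theorem 3.** *Let $a$, $\gamma$ and $\lambda$ be given.*

*i) For every $\Omega>\kappa_q\beta$ there is a tuner (4), stable at every level, with $M\le2\lambda\Omega^q$.*

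*ii) Let $m\ge2$. Over all isotropic tuners (5) with gain $\gamma$ that are stable at level $a$,*
$$\inf M=\bigl(2+O(1/r)\bigr)\,\lambda\,(q\beta/\pi)^q,$$
*with an absolute constant in the $O$-term.*

*Proof.* Put $\varepsilon=\Omega-\kappa_q\beta$ and $\rho=\kappa_q\beta/\Omega\in(0,1)$. Use (14) with $P(s)=P_0(s/\varepsilon)$, and take $\mu=\gamma\kappa_q/(\lambda\varepsilon)$. Lemma 3(i) applies.

Since $\varepsilon(1+\mu a^2)=\Omega$, formula (6) gives $a^2G=2\lambda\rho/(P_0(s/\Omega)-1)$. Then (7) becomes
$$\frac{2\lambda\rho}{T(s)}=P_0(s/\Omega)-\frac{s+(1-2\rho)\lambda}{s+\lambda}. \tag{15}$$
The last fraction has modulus at most one on the imaginary axis. Hence $|T(i\omega)|\le2\lambda(\Omega/\omega)^q$ for $\omega>0$, which proves (i).

From $\csc x=1/x+O(x)$ we get $\kappa_q=(q/\pi)(1+O(q^{-2}))$. Also $(1+\ln2/r)^q=2+O(1/r)$. So (ii) follows from (i) and Theorem 2. ∎

Theorem 2 of [1] asks that $\mu$ exceed a threshold that depends on the filter. The best value over all filters can be found exactly. Multiplying the roots of $\alpha$ by $\varepsilon$ multiplies $\alpha(0)$ by $\varepsilon^{q-1}$ and divides $\kappa(\alpha)$ by $\varepsilon$. The scale-free quantity is therefore $\alpha(0)\mu^{q-1}$.

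**Theorem 4.** *Let $m\ge2$ and $r\ge3$.*

*i) Every tuner (4) that is stable at every level satisfies*
$$\alpha(0)\,\mu^{q-1}\ge q^q\Bigl(\frac{\gamma}{4\lambda}\Bigr)^{q-1}. \tag{16}$$
*In particular, $\alpha(0)=1$ forces $\mu>\gamma(r-1)/(4\lambda)$.*

*ii) For each $r$, the right-hand side of (16) is the exact infimum over these tuners.*

*Proof.* Let $\kappa=\kappa(\alpha)$. By Lemma 3(ii), part (i) follows from
$$\alpha(0)(4\kappa)^{q-1}\ge q^q. \tag{17}$$

Put $P=1+2\kappa s\alpha(s)/\alpha(0)$, so that $2\kappa/(P-1)=1/s-Q$. The maximum principle gives $\operatorname{Re}Q\le\kappa$ in $\operatorname{Re}s\ge0$. By (13), $|P|\ge1$ there.

Spectral factorization gives a real polynomial $E$ of degree $q$ with
$$P(s)P(-s)-1=E(s)E(-s).$$
Choose its sign so that $E$ and $P$ have the same leading coefficient. Then $E(0)=0$, and $|E/P|\le1$ in $\operatorname{Re}s\ge0$.

Put $U_0=P+E$ and $U_1=P-E$. For $j=1$ the following statements hold:

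- $U_{j-1}/U_j$ is positive real, and $U_{j-1}(0)=U_j(0)=1$;
- $\deg U_{j-1}=q-j+1>\deg U_j$;
- $\operatorname{Re}(U_{j-1}\overline{U_j})=1$ on the imaginary axis.

We use the classical properties of a rational positive real function [13]. A pole at infinity is simple and has a positive coefficient. Removing it preserves positive realness, and so does taking the reciprocal of a nonzero function.

Suppose that the three statements hold for some $j\le q$. Then $\deg U_j=q-j$ and
$$U_{j-1}=g_jsU_j+U_{j+1},\qquad g_j>0,\qquad \deg U_{j+1}\le q-j. \tag{18}$$
The first and third statements pass to $j+1$. If $j<q$, the third forces $\deg U_{j+1}<q-j$, since otherwise $\operatorname{Re}(U_j\overline{U_{j+1}})$ would be unbounded on the axis. The process therefore continues until $U_q=U_{q+1}=1$.

Comparing leading coefficients in (18), and summing its derivatives at zero, we find
$$\prod_{j=1}^qg_j=\frac{4\kappa}{\alpha(0)},\qquad \sum_{j=1}^qg_j=U_0'(0)+U_1'(0)=4\kappa .$$
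The inequality of arithmetic and geometric means gives $4\kappa/\alpha(0)\le(4\kappa/q)^q$. This is (17).

To prove (ii), define $U_j$ by (18) with all $g_j=1$ and $U_q=U_{q+1}=1$. The polynomial $P=(U_0+U_1)/2$ has leading coefficient $1/2$, and $P(0)=1$, $P'(0)=q/2$. The recursion gives
$$|P(s)|^2\ge\operatorname{Re}(U_0\overline{U_1})=1+\operatorname{Re}s\sum_{j=1}^q|U_j(s)|^2 .$$
So $P$ is Hurwitz and $|P(i\omega)|\ge1$.

For $\varepsilon>0$, let $P_\varepsilon$ be the real Hurwitz polynomial with $P_\varepsilon(0)=1$ and $|P_\varepsilon(i\omega)|^2=|P(i\omega)|^2+\varepsilon\omega^2$. By continuity of roots, $P_\varepsilon\to P$ as $\varepsilon\to0$. Apply (14) to $P_\varepsilon$ and take $\mu=\gamma P_\varepsilon'(0)/(2\lambda)$. These tuners are stable at every level by Lemma 3(i). Since $\alpha(0)\to q$ and $\mu\to\gamma q/(4\lambda)$, they approach equality in (16). ∎

*Remark.* For $r=3,4,5$ no perturbation is needed. The polynomials $\alpha=2(P-1)/s$ are
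$$s+2,\qquad s^2+2s+3,\qquad s^3+2s^2+4s+4.$$
They are Hurwitz and attain (16) with $\mu=\gamma(r-1)/(4\lambda)$.

## V. Example: A Chain of Identical Lags

### A. Noise in the adjustable feedback

Let $H(p)=(p+1)^{-r}$, $\lambda=1$ and $m\ge2$. Fix $\beta$, and consider isotropic tuners that are stable at level $a$. For the constant-regressor master of Section II, the gain from channel noise to the injected signal $\nu$ is
$$M_\nu=\sup_{\omega>0}(1+\omega^2)^{q/2}|T(i\omega)|\ge M .$$

Its infimum has the same asymptotics as that of $M$. To see this, take the tuner of Theorem 3 with $\rho=1-q^{-2}$, so that $\Omega^q=(q\beta/\pi)^q(1+O(1/q))$.

For $\omega\ge\Omega/2$ we have $(1+\omega^{-2})^{q/2}=1+O(1/q)$. These frequencies contribute at most $(2+O(1/q))\Omega^q$.

The last fraction in (15) has modulus at most $1-2\rho(1-\rho)/(1+\omega^2)$, so $|T(i\omega)|\le q^2(1+\omega^2)$. The frequencies $\omega\le\Omega/2$ thus contribute at most $q^2(1+\Omega^2/4)^{q/2+1}=o(\Omega^q)$. Together with Theorem 2, this gives
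$$\inf M_\nu=\bigl(2+O(1/r)\bigr)(q\beta/\pi)^q,$$
where the constant in the $O$-term depends on $\beta$.

### B. Comparison with the augmented error

The augmented error scheme of [1] is not of the form (5), because it uses the regressor to correct the error before adaptation. For the same master, its augmented error equals $\xi-z$ once the initial transient has decayed. Its gradient law gives $\dot z=\beta(\xi-z)$, and the injected signal differs from its ideal value by $z$. Its gain from noise to the injected signal is therefore exactly $1$, for every $r$ and $\beta$.

For $\beta=1$, inequality (11) gives the following comparison.

| Relative degree $r$ | 7 | 10 | 13 |
|---|---|---|---|
| Augmented error | $1$ | $1$ | $1$ |
| Any stable isotropic tuner (5) | $>85$ | $>2.3\cdot10^4$ | $>1.7\cdot10^7$ |

## VI. Conclusions

At a fixed adaptation rate, the constant-regressor noise gain of a stable gradient-driven tuner with integral action is at least factorial in the relative degree, up to an exponential factor (Theorem 1). For isotropic tuners with $m\ge2$, the least gain is asymptotic to $2\lambda(q\beta/\pi)^q$ (Theorems 2 and 3). A tuner of the form used in [1] reaches this value asymptotically, so additional states and nonlinearities give no asymptotic advantage. For that form and $m\ge2$, the least normalization gain is determined exactly (Theorem 4).

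The sharp constant for a single parameter, or for non-isotropic tuners, remains open.
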